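# A Short Proof of the Correct Convergence Rate for the Dynamic Feature-based Newsvendor

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Chen and Chen (2023) state that their Contextual Value Iteration (CVI) algorithm has error $O(\gamma^K+1/n)$ after $K$ iterations on $n$ samples. This statement is false, so it cannot be proved as printed. We give one short, self-contained argument for two corrected versions. The first retains the printed bound and hyper-parameters, but measures the squared distance between the square roots of the value functions. The second retains the printed error measure and has statistical error of order $(1-\gamma)^{-3/2}n^{-1/2}$, which we show is optimal up to an absolute constant.

## 1. Introduction

A seller who observes features such as the weather before ordering can use them to anticipate demand. Xu, Chen and Chen (2023), henceforth XCC, study this problem over infinitely many periods. Their CVI algorithm fits the law of features and demands by maximum likelihood and runs value iteration in the fitted model.

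Let $\gamma$ be the discount factor, $B$ the natural upper bound on the total discounted cost, and $N$ the number of candidate laws. For sample size $n$ and failure probability $\delta$, put

$$
s:=\frac{2\ln(N/\delta)}{n(1-\gamma)}.
$$

The main result of XCC, their Theorem 5.2, asserts that the $K$-th iterate $V^K$ and the optimal value function $V^*$ satisfy

$$
\|V^K-V^*\|_\infty\le B\,(2\gamma^K+s) \tag{1}
$$

with probability at least $1-\delta$. Their proof drops a square root in the rearrangement that produces their equation (10). No other argument can fill this gap, because Section 6 gives counterexamples to (1).

We prove that the statement becomes true when square roots are inserted on either side:

$$
\big\|\sqrt{V^K}-\sqrt{V^*}\big\|_\infty^2\le B\,(\gamma^K+s),
\qquad
\|V^K-V^*\|_\infty\le B\,(\gamma^K+\sqrt s).
$$

The proof uses the fact that orders do not affect features or demands. The cost of every policy is therefore a weighted squared norm of one unit vector, which is determined by the feature-demand law. It suffices to compute the distance between the true vector and the fitted one, and this is a geometric series.

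## 2. Related Works

We know of no other proof or correction of the theorem of XCC. Their argument compares Bellman fixed points, in the manner of the simulation lemma (Kearns & Singh 2002), and imports a likelihood bound from Agarwal et al. (2020).

Sample complexity of order $(1-\gamma)^{-3}\epsilon^{-2}$ is familiar from tabular Markov decision processes (Azar et al. 2013). Pla et al. (2026) prove upper and lower bounds of this order for i.i.d. exogenous contexts. They use a variance-reduced algorithm and need no candidate class. Wang et al. (2024) obtain nearly horizon-free bounds for likelihood-based episodic learning. These upper bounds rest on controlling accumulated variances, which our proof does not need.

The ideas we use are known separately. Expressing policy values as expectations over exogenous inputs is standard (Sinclair et al. 2023), as is reading the discount as a geometric horizon (Puterman 1994). The closest technique is the comparison of models by the Hellinger distance between whole trajectories (Foster et al. 2021, Levy et al. 2026). Applying Markov's inequality to the square root of a likelihood ratio is classical (see Wong & Shen 1995). Ayoub et al. (2024) compare square roots of value functions to obtain small-cost bounds. Our contribution is to combine these ideas into a short and sharp analysis of CVI.

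Our lower bound uses the usual device of a rare absorbing transition (Azar et al. 2013, Pla et al. 2026). Qin et al. (2026, Theorem 3) give a finite-horizon inventory version, in which one unit of stock awaits a rare demand. We adapt the construction to track $N$ and $\delta$ together.

Sections 3 and 4 recall the model and the algorithm. Section 5 states the corrected theorem, Section 6 refutes (1), and Section 7 concludes. The two theorems are proved in the appendices.

## 3. Problem Setting

The sets $\mathcal Y,\mathcal X,\mathcal A,\mathcal D$ of inventory levels, features, orders and demands are finite. The pairs $Z_t=(X_t,D_t)$ are i.i.d. with unknown law $P$.

A *rule* is a map $f:\mathcal Y\times\mathcal X\to\mathcal A$, and a *policy* is a sequence of rules $\pi=(f_0,f_1,\dots)$. In period $t$, the order, the next inventory level and the cost are

$$
A_t=f_t(Y_t,X_t),\qquad Y_{t+1}=g(Y_t,A_t,D_t),\qquad \ell_t=cA_t+q(Y_{t+1}).
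$$

The functions $g,q$ and the constant $c\ge0$ are known.

Fix $\gamma\in(0,1)$. When the pairs are i.i.d. with law $Q$, the cost of $\pi$ over $K\le\infty$ periods is

$$
J^K_{Q,\pi}(y):=\mathbb E_Q\Big[\sum_{0\le t<K}\gamma^t\ell_t\ \Big|\ Y_0=y\Big].
$$

As in XCC, $V_f:=J^\infty_{P,(f,f,\dots)}$ and $V^*(y):=\min_fV_f(y)$.

## 4. Algorithm

For a law $Q$ and a rule $f$, write $Y'=g(y,f(y,X),D)$ and define

$$
\mathcal T_{Q,f}V(y):=\mathbb E_{(X,D)\sim Q}\big[cf(y,X)+q(Y')+\gamma V(Y')\big],
\qquad
\mathcal T_QV(y):=\min_f\mathcal T_{Q,f}V(y).
$$

**Algorithm 1** (CVI, due to XCC).

1. Observe $n$ i.i.d. pairs $(x_i,d_i)$ from $P$.
2. Let $\hat P_1$ be the empirical law of the features, and let $\hat p$ maximize $\prod_i p(d_i|x_i)$ over a family $\mathcal P$. Set $\hat P(x,d)=\hat P_1(x)\,\hat p(d|x)$.
3. Set $V^0=0$ and $V^{k+1}=\mathcal T_{\hat P}V^k$ for $k=0,\dots,K-1$.

The minimum over $f$ can be taken separately for each feature value, so the last step is the update in equations (3) and (5) of XCC.

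## 5. Analysis

**Assumption 5.1.** For some $a_{\max},q_{\max}>0$, we have $\mathcal A\subset[0,a_{\max}]$ and $0\le q\le q_{\max}$.

**Assumption 5.2.** The estimate $\hat P$ lies in a nonrandom finite set $\mathcal P_{joint}$ of laws, and $\prod_i\hat P(x_i,d_i)\ge\prod_iP(x_i,d_i)$.

The first assumption is that of XCC. The second makes explicit that the model is correctly specified, which the likelihood bound they import also requires. It covers both readings of their candidate set:

- **Algorithm 1 as written.** Suppose $\mathcal P$ is finite and contains the true conditional law. Let $\mathcal P_{joint}$ be the set of possible outputs $\hat P$ at sample size $n$. The likelihood inequality holds because $\hat P_1$ maximizes the likelihood of the features among all laws on $\mathcal X$.
- **Joint maximum likelihood.** The estimate $\hat P$ maximizes the likelihood over a finite set $\mathcal P_{joint}$ containing $P$.

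For $\delta\in(0,1)$, write

$$
C=ca_{\max}+q_{\max},\quad B=\frac C{1-\gamma},\quad N=|\mathcal P_{joint}|,\quad L=\ln\frac N\delta,\quad s=\frac{2L}{n(1-\gamma)}.
$$

**Theorem 5.3.** *Under Assumptions 5.1 and 5.2, with probability at least $1-\delta$, every $K\ge0$ satisfies*

$$
\big\|\sqrt{V^K}-\sqrt{V^*}\big\|_\infty^2\le B\,(\gamma^K+s), \tag{2}
$$

$$
\|V^K-V^*\|_\infty\le B\,(\gamma^K+\sqrt s). \tag{3}
$$

*In particular, let $\epsilon>0$ and $K\ge\ln(4B/\epsilon)/\ln(1/\gamma)$. The errors in (2) and (3) are at most $\epsilon$ when, respectively,*

$$
n\ge\frac{4CL}{\epsilon(1-\gamma)^2}
\qquad\text{and}\qquad
n\ge\frac{4C^2L}{\epsilon^2(1-\gamma)^3}. \tag{4}
$$

**Remark:** Appendix A contains the whole proof.

The right side of (2) is at most that of (1). The condition on $K$ and the first condition in (4) are exactly the hyper-parameters of XCC. Their count $Kn=\widetilde O((1-\gamma)^{-3}\epsilon^{-1})$ is thus valid for the error in (2). At any state with $V^*(y)=0$, inequality (2) gives their printed bound on $|V^K(y)-V^*(y)|$.

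Inequality (3) is stronger than a direct repair of their proof. Keeping the lost square root would give the statistical term $B\sqrt{s/(1-\gamma)}$. Ours is smaller by the factor $\sqrt{1-\gamma}$.

The proof also has fewer ingredients. It omits the fixed point of the fitted model, the Banach theorem, the perturbation argument between two Bellman equations, and the imported likelihood theorem. Beyond basic dynamic programming, which we verify in a few lines, it needs Markov's inequality, a geometric series and Cauchy–Schwarz.

## 6. Counterexamples

### 6.1. A Fixed Instance

Let $X=D$ be a fair coin in $\{0,1\}$, and let $\mathcal P$ contain only the true conditional law. Take $\mathcal Y=\{0,1\}$, $\mathcal A=\{0\}$, $c=0$, $g(y,a,d)=d$, $q(y)=y$ and $q_{\max}=1$. Both assumptions hold with $N=n+1$. If $\bar x$ is the sample mean of the features, then

$$
V^*\equiv B/2,\qquad V^K\equiv B(1-\gamma^K)\,\bar x .
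$$

Fix $\gamma$ and $\delta$, and take $K=n$. Inequality (1) would force $|\bar x-\tfrac12|=O(n^{-1}\ln n)$. By the central limit theorem, the probability of this event tends to zero. Hence (1) fails with probability tending to one.

### 6.2. A Matching Lower Bound

Changing the algorithm or keeping $N$ fixed does not rescue (1).

**Theorem 6.1.** *Let $N\ge2$, $\delta\in(0,1/8]$, $\gamma\in(0,1)$ and $C>0$, and let $n$ be large enough that $s\le4$. There is an instance with one feature value and $N$ candidate laws, satisfying Assumption 5.1 with this $C$, that has the following property. For every estimator $\widetilde V$ based on $n$ samples, some candidate, taken as the true law, gives*

$$
\Pr\Big(\|\widetilde V-V^*\|_\infty\ge\frac{B\sqrt s}{24}\Big)>\delta .
$$

**Remark:** See Appendix B for the proof. With one feature value, the two estimators described after Assumption 5.2 coincide.

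The statistical term in (3) is therefore optimal within a factor of $24$, jointly in $n,N,\delta,\gamma$ and $C$ over this range.

For a numerical check, take $N=2$, $\delta=1/8$, $\gamma=1/2$, $C=1$, $n=10^5$ and $K=20$. The right side of (1) is below $2.3\times10^{-4}$, and the hyper-parameter conditions of XCC hold for $\epsilon=5\times10^{-4}$. Yet the error exceeds $8.7\times10^{-4}$ with probability greater than $\delta$. Their sample-size guarantee thus fails along with (1).

## 7. Conclusion

The printed $1/n$ guarantee for CVI is false for the absolute error and true for the squared distance between square roots of values. The optimal worst-case absolute error is of order $C\sqrt{\ln(N/\delta)/(n(1-\gamma)^3)}$, and CVI attains it. Both upper bounds follow from one distance computation that serves all policies at once. That computation uses independence across periods, so dependent features would need a further argument.

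## A. Proof of Theorem 5.3

**Step 1: Writing both values as optimal costs**

We verify the textbook identities

$$
V^K=\inf_\pi J^K_{\hat P,\pi},\qquad V^*=\inf_\pi J^\infty_{P,\pi}. \tag{5}
$$

Conditioning on the first pair gives $J^K_{Q,\pi}=\mathcal T_{Q,f_0}\cdots\mathcal T_{Q,f_{K-1}}0$. These operators are monotone, and for each $V$ a single rule attains $\mathcal T_QV$ at all states. By induction, $\mathcal T_Q^K0=\min_\pi J^K_{Q,\pi}$. Taking $Q=\hat P$ gives the first identity.

Truncation at $K$ changes every cost by at most $B\gamma^K$, so $\mathcal T_P^K0\to U:=\inf_\pi J^\infty_{P,\pi}$. By continuity, $U=\mathcal T_PU=\mathcal T_{P,f}U$ for some rule $f$. Hence $U=\mathcal T_{P,f}^KU\ge\mathcal T_{P,f}^K0\to V_f$. Since also $V_f\ge V^*\ge U$, the second identity follows.

**Step 2: Bounding the estimation error**

Let $\rho(Q):=\sum_z\sqrt{P(z)Q(z)}\in[0,1]$. For a fixed law $Q$, Markov's inequality and independence give

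$$
\Pr\Big(\prod_{i=1}^n\frac{Q(x_i,d_i)}{P(x_i,d_i)}\ge1\Big)
\le\mathbb E\prod_{i=1}^n\sqrt{\frac{Q(x_i,d_i)}{P(x_i,d_i)}}
=\rho(Q)^n\le e^{-n(1-\rho(Q))}.
$$

This is below $\delta/N$ whenever $1-\rho(Q)>L/n$. By Assumption 5.2 and a union bound over $\mathcal P_{joint}$, the number $\rho:=\rho(\hat P)$ satisfies $1-\rho\le L/n$ with probability at least $1-\delta$. Fix a sample for which this holds.

**Step 3: Comparing all policies at once**

For each history $w=(z_0,\dots,z_t)$, of length $|w|=t+1\ge1$, set

$$
u(w):=\sqrt{(1-\gamma)\gamma^t\,P(z_0)\cdots P(z_t)},
$$

and define $\hat u$ in the same way from $\hat P$. Both are unit vectors in $\ell^2$, and both $u^2$ and $\hat u^2$ put mass $\gamma^K$ on $\{|w|>K\}$. Their squared distance is

$$
\|\hat u-u\|_2^2=2-2(1-\gamma)\sum_{t\ge0}\gamma^t\rho^{t+1}=\frac{2(1-\rho)}{1-\gamma\rho}\le s. \tag{6}
$$

Fix $\pi$ and $y$. The history $w$ determines the cost $\ell_t$ of its last period, whatever the law of the pairs. Put $r(w):=\ell_t/(1-\gamma)\in[0,B]$. Then

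$$
J:=J^\infty_{P,\pi}(y)=\sum_w r\,u^2,\qquad
\hat J:=J^K_{\hat P,\pi}(y)=\sum_{|w|\le K}r\,\hat u^2 .
$$

The reverse triangle inequality in $\ell^2$ and (6) give

$$
\Big(\sqrt{\hat J}-\sqrt J\Big)^2\le\sum_{|w|\le K}r\,(\hat u-u)^2+\sum_{|w|>K}r\,u^2\le B\,(s+\gamma^K).
$$

Since $\sum_{|w|\le K}(\hat u^2-u^2)=0$, we also have

$$
|\hat J-J|\le\Big|\sum_{|w|\le K}\Big(r-\frac B2\Big)(\hat u-u)(\hat u+u)\Big|+B\gamma^K\le B\,(\sqrt s+\gamma^K),
$$

where the last inequality uses Cauchy–Schwarz with $|r-B/2|\le B/2$, $\|\hat u+u\|_2\le2$ and (6).

Both bounds are uniform in $\pi$ and $y$. Taking infima over $\pi$ preserves a uniform bound on differences and commutes with the square root. Thus (5) yields (2) and (3).

Finally, the condition on $K$ gives $B\gamma^K\le\epsilon/4$. The two conditions in (4) give $Bs\le\epsilon/2$ and $B\sqrt s\le\epsilon/\sqrt2$, respectively. In each case the sum is below $\epsilon$. ∎

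## B. Proof of Theorem 6.1

**Step 1: Constructing the instance**

Put $\eta=1-\gamma$ and $\theta=\sqrt s/2\le1$. Take one feature value, $\mathcal A=\{0\}$, $c=0$, $\mathcal Y=\{0,\dots,N-1\}$ and $\mathcal D=\{0,1\}^{N-1}$. A demand may be read as an integer written in binary. For $j\ge1$, set

$$
g(j,0,d)=j(1-d_j),\qquad g(0,0,d)=0,\qquad q(j)=0,\qquad q(0)=C=q_{\max}.
$$

State $j$ thus holds one unit of product $j$. Once that unit is demanded, the cost $C$ is paid in every period. If the $j$-th demand coordinate has mean $p$, then

$$
V^*(j)=C\sum_{t\ge0}\gamma^t\big(1-(1-p)^{t+1}\big)=\frac{Bp}{p+\eta(1-p)}.
$$

Choose

$$
p_0=\frac{\eta}{1+\eta},\qquad p_1=\frac{\eta(1+\theta)}{1+\eta(1+\theta)}.
$$

The corresponding values are $B/2$ and $B(1+\theta)/(2+\theta)$, which differ by at least $B\theta/6$.

Under $P_0$, let the demand coordinates be independent with mean $p_0$. For $1\le j<N$, obtain $P_j$ by changing the $j$-th mean to $p_1$. The optimal value functions $V_j^*$ of these $N$ laws are pairwise at sup-norm distance at least $B\theta/6$. Therefore the events

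$$
E_j:=\big\{\|\widetilde V-V_j^*\|_\infty<B\theta/12\big\},\qquad 0\le j<N,
$$

are disjoint.

**Step 2: Showing that some candidate is missed**

Write $P_j^n$ for probability when the $n$ samples come from $P_j$. Suppose that $P_j^n(E_j)\ge1-\delta$ for every $j$. By disjointness, some $j\ge1$ has $P_0^n(E_j)\le\delta/(N-1)$. For this $j$,

$$
\sum_d\frac{P_j(d)^2}{P_0(d)}
=1+\frac{(p_1-p_0)^2}{p_0(1-p_0)}
=1+\frac{\eta\theta^2}{(1+\eta+\eta\theta)^2}
\le e^{\eta\theta^2}=e^{L/(2n)}.
$$

Cauchy–Schwarz and independence now give

$$
\frac{49}{64}\le P_j^n(E_j)^2\le P_0^n(E_j)\,e^{L/2}\le\frac{\sqrt{\delta N}}{N-1}\le\sqrt{2\delta}\le\frac12,
$$

a contradiction. Hence $P_j^n(E_j)<1-\delta$ for some $j$. Since $B\theta/12=B\sqrt s/24$, this is the claim. ∎
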